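\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\risk}{\mathcal E_T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\poly}{K^{O(1)}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\hub}{hub}

\title{The Price of Adaptability in Smooth Convex Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the parameter $\epsilon$ of Adam-type methods affects their worst-case population risk after one pass over $T$ i.i.d.\ samples. Every loss is convex, $M$-smooth and $G$-Lipschitz, and a minimizer lies within distance $D\ge G/M$ of the initial point. We show that Delayed Adam and AvaGrad, with momentum either absent or applied after preconditioning, reach the optimal excess risk $O(1/\sqrt T)$ for every fixed $\beta_2$ and $\epsilon>0$. The bound is dimension-free and needs no projection, monotone learning rates or bounded iterates. Adam itself reaches $O(\log T/\sqrt T)$ with $\beta_2=1-T^{-1/2}$. The cost of adaptability lies in the constant. Let $\kappa=1+G/\epsilon$. For large $\kappa$, $MD/G\ge\kappa^2$ and large $T$, momentum-free Delayed Adam and AvaGrad with the best constant learning rate are worse than SGD by a factor $(MD/G)^{\Theta(\sqrt\kappa)}$, up to a factor depending on $\beta_2$. Decoupled weight decay reduces this to a polynomial in $\kappa$ and $MD/G$.
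\end{abstract}

\section{Introduction}
\label{sec:intro}

Adaptive methods give each parameter its own learning rate, computed from a moving average of recent gradients. Whether this harms generalization has long been disputed. \citet{wilson} found that such methods generalize worse than SGD. \citet{avagrad} found that the gap disappears on their benchmarks once the parameter $\epsilon$ in the denominator is tuned, often to values far above its default, and \citet{choi} reached a similar conclusion. On this view $\epsilon$ controls the \emph{adaptability} of the method, and hence how well it generalizes.

The supporting theory concerns a different quantity. \citet{avagrad} introduced Delayed Adam and AvaGrad, and bounded their squared gradient norms by $O(1/\sqrt T)$ without making the learning rates monotone or removing adaptability over time. But small gradients do not imply small population risk, even on convex problems. SGD has excess risk $O(1/\sqrt T)$ there, in any dimension and with no projection. Comparable guarantees for parameter-wise methods rely on the restrictions that Delayed Adam was designed to avoid (Section~\ref{sec:related}).

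We ask whether a method with short memory and unconstrained learning rates can match the statistical guarantee of SGD, and what part $\epsilon$ plays. For convex, smooth and Lipschitz losses, we obtain the following answers.

\begin{itemize}[leftmargin=0.2in]
\item \textbf{The optimal rate, with any memory.} Section~\ref{sec:upper} proves a dimension-free excess risk of $O(1/\sqrt T)$ for a class of delayed methods, for every fixed $\beta_2$ and $\epsilon>0$. The class contains Delayed Adam and AvaGrad without momentum, allows momentum after preconditioning, and allows full matrices. The same argument gives $O(\log T/\sqrt T)$ for Adam with any fixed $\beta_1$ and with $\beta_2=1-T^{-1/2}$.

\item \textbf{An exponential price.} The constant in these bounds is exponential in $\sqrt{G/\epsilon}$. Section~\ref{sec:lower} shows that momentum-free Delayed Adam and AvaGrad do pay this price, for every constant learning rate, when $G/\epsilon$ and $T$ are large and $MD/G\ge(1+G/\epsilon)^2$.

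\item \textbf{Weight decay removes it.} Section~\ref{sec:decay} shows that a small amount of decoupled weight decay makes the constant polynomial in both upper bounds, with no loss in the dependence on $T$.
\end{itemize}

In this setting, then, a large $\epsilon$ and weight decay are two remedies for the same problem. The method can travel very far from the minimizer while the loss decreases, and either remedy keeps the cost of this detour polynomial.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

Squares, square roots, absolute values and quotients of vectors are taken entry by entry. We write $\norm\cdot$ for the Euclidean norm of a vector and the operator norm of a matrix. The letters $C$ and $c$ denote positive universal constants. For $K\ge2$, $\poly$ denotes a quantity that is at most $K^C$. Given $\beta_1,\beta_2\in[0,1)$, the two memory lengths are $N_1=1/(1-\beta_1)$ and $N_2=1/(1-\beta_2)$.

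\subsection{Stochastic Convex Optimization}

We minimize the population risk $f(w)=\E_{s\sim\mathcal D}[f_s(w)]$ over $\R^d$. A \emph{$(G,M,D)$-problem}, in any dimension $d$, is one in which
\begin{itemize}[leftmargin=0.2in]
\item every $f_s$ is convex, $\nabla f_s$ is $M$-Lipschitz, and $\norm{\nabla f_s(w)}\le G$ for all $w$;
\item $f$ has a minimizer $w^\star$ with $\norm{w^\star}\le D$.
\end{itemize}
We assume $MD\ge G$, which can be arranged by increasing $M$, and set $\Lambda=MD/G$.

A method starts at $w_1=0$. At step $t$ it receives $g_t=\nabla f_{s_t}(w_t)$ for a fresh sample $s_t\sim\mathcal D$. Let $\Delta(w)=f(w)-f(w^\star)$ be the excess risk. For an even horizon $T$, define
\[
\risk=\frac2T\sum_{t=T/2+1}^{T}\E\,\Delta(w_t),\qquad \bar w=\frac2T\sum_{t=T/2+1}^{T}w_t .
\]
Thus $\risk$ is the excess risk of a random iterate from the second half of the run, and $\E\Delta(\bar w)\le\risk$. We bound $\risk$ from above and $\E\Delta(\bar w)$ from below, so every result holds for both outputs.

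\section{Related Work}
\label{sec:related}

Without momentum, the methods of interest have the form $w_{t+1}=w_t-\gamma P_tg_t$, with a global learning rate $\gamma$ and a preconditioner $P_t$. SGD takes $P_t=I$. With $\gamma=D/(G\sqrt T)$ it has $\risk\le2GD/\sqrt T$, and this order is optimal in the worst case \citep{ny,njls}.

Adam \citep{adam} and its relatives keep the average
\[
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,\qquad v_0=0 .
\]
Put $\eta_t=\epsilon/(\sqrt{v_{t-1}}+\epsilon)$, where the factor $\epsilon$ in the numerator only rescales $\gamma$. Adam uses $\diag(\eta_{t+1})$, Delayed Adam uses $\diag(\eta_t)$, and AvaGrad uses $\sqrt d\,\diag(\eta_t)/\norm{\eta_t}$. In each case the ratio of two parameter-wise learning rates is at most
\[
\kappa=1+G/\epsilon .
\]

With fixed $\beta_2$, Adam can fail on convex problems \citep{amsgrad}, and even on quadratics \citep{symmetry}. The latter work also bounds its error on strongly convex problems, assuming bounded iterates. \citet{defossez} obtain non-convex rates with $\beta_2=1-1/T$. Delaying the preconditioner removes the correlation behind these failures \citep{adashift,li,avagrad}. ADOPT \citep{adopt} also accommodates constant momentum, by applying it after preconditioning. The general guarantees for these methods with fixed $\beta_2$ bound gradient norms. Converting them directly gives an excess risk of $O(T^{-1/4})$, and only if the iterates are assumed bounded.

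AdaGrad \citep{adagrad} and AMSGrad \citep{amsgrad} have regret bounds, and hence risk bounds. These use non-increasing learning rates, together with a bounded domain or dual averaging. Recent $O(1/\sqrt T)$ bounds for unprojected coordinate-wise AdaGrad assume bounded iterates \citep{vaswani,ou}. That assumption has been removed for a scalar learning rate \citep{liu,attia}, and for coordinate-wise AdaGrad with exact gradients \citep{liu}. Convex guarantees also exist for clipped or redesigned variants of Adam \citep{kovalev,shang}. We know of no earlier $O(1/\sqrt T)$ excess-risk bound for Delayed Adam, AvaGrad or ADOPT with fixed $\beta_2$ on general smooth convex losses.

Decoupled weight decay is due to \citet{adamw}, and \citet{xie} relate it to an $\ell_\infty$ constraint. Our proofs use the Poisson equation and the ODE method of stochastic approximation \citep{bmp}, the variance inequality used by \citet{svrg}, and the smoothing of \citet{nesterov}. Chains of stages of geometrically growing length are a familiar way to slow a descent method; see \citet{du} for a non-convex example.

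\section{SGD-like Excess Risk without Long-Term Memory}
\label{sec:upper}

We use only two properties of the preconditioner: it is well conditioned, and it is a Lipschitz function of recent gradients.

\begin{dfn}
\label{def:rule}
Let $\kappa\ge1$. A \emph{$(\kappa,\beta_2)$-rule} is a map $\Pi$ from sequences $\xi=(\xi_1,\xi_2,\dots)$ of vectors of norm at most $G$ to symmetric matrices, such that
\begin{enumerate}[label=(P\arabic*),leftmargin=0.45in]
\item the eigenvalues of $\Pi(\xi)$ lie in $[1/\kappa,\kappa]$, and its condition number is at most $\kappa$;
\item $\norm{\Pi(\xi)-\Pi(\xi')}^2\le(2\kappa^3/G)^2\sum_{k\ge1}(1-\beta_2)\beta_2^{k-1}\norm{\xi_k-\xi_k'}^2$.
\end{enumerate}
The associated \emph{delayed method} sets $h_0=0$ and $g_t=0$ for $t\le0$, and iterates
\begin{equation}
P_t=\Pi(g_{t-1},g_{t-2},\dots),\qquad h_t=\beta_1h_{t-1}+(1-\beta_1)P_tg_t,\qquad w_{t+1}=w_t-\gamma h_t .
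\label{eq:method}
\end{equation}
\end{dfn}

Delayed Adam and AvaGrad without momentum are delayed methods with $\beta_1=0$ and $\kappa=1+G/\epsilon$. The definition also covers full-matrix Delayed Adam, and unclipped ADOPT started from $v_0=0$ with any $\beta_1$ (Appendix~\ref{app:rules}). From now on,
\[
K=2\kappa\Lambda .
\]

\begin{thm}
\label{thm:upper}
For every even $T$ there is a learning rate $\gamma$, depending only on $G,M,D,\kappa,\beta_1,\beta_2$ and $T$, such that every delayed method with a $(\kappa,\beta_2)$-rule satisfies, on every $(G,M,D)$-problem,
\[
\risk\le K^{C\sqrt\kappa}\,\sqrt{N_1+N_2}\;\frac{GD}{\sqrt T}.
\]
\end{thm}

\begin{proof}[Proof outline]
Appendix~\ref{app:upper} has the complete proof. The usual analysis measures distance in the metric $P_t^{-1}$. This fails here, because $P_t$ fluctuates by a constant factor forever. We use the fixed metric $\bar P^{-1}$, where $\bar P$ is the mean of the preconditioner $P^\star_t$ that the same samples would produce if every gradient were taken at $w^\star$. The matrices $P_t^\star$ do not depend on the iterates, and their fluctuations average out. Convexity and smoothness of the individual losses bound $\E\norm{P_t-P_t^\star}^2$ by the recent excess risk.

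What remains is an error of size $\norm{w_t-w^\star}\,\norm{P_t-P_t^\star}\,\norm{\nabla f(w_t)}$, whose first factor has no a priori bound. We absorb it with a potential in which distance is multiplied by risk:
\[
V(w)=1+\ip{w-w^\star}{\bar P^{-1}(w-w^\star)}+\Big(a\Delta(w)+\big(b\Delta(w)\big)^{8\sqrt\kappa}\Big)\norm{w-w^\star}^2 ,
\]
where $a,b=\poly$. The term linear in $\Delta$ controls the error at small risk, and the high power controls it at large risk.
\end{proof}

The output distribution here is uniform and does not depend on the samples. So the independence condition on the normalizing constant in Theorem~2 of \citet{avagrad} is not needed.

The same potential applies to Adam, if $1-\beta_2$ is small enough to control its bias. Like \citet{avagrad}, we omit the initial bias correction, so that Adam is
\begin{equation}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\quad m_0=0,\qquad h_t=\diag(\eta_{t+1})\,m_t,\qquad w_{t+1}=w_t-\gamma h_t .
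\label{eq:adam}
\end{equation}

\begin{thm}
\label{thm:adam}
Let $\epsilon>0$, $\beta_1\in[0,1)$, $T$ even and $\beta_2=1-T^{-1/2}$. There is a learning rate $\gamma$ such that Adam satisfies, on every $(G,M,D)$-problem,
\[
\risk\le\big(K^{C\sqrt\kappa}N_1+C\log T\big)\frac{GD}{\sqrt T}.
\]
\end{thm}

\begin{proof}
See Appendix~\ref{app:adam}.
\end{proof}

\section{The Price of Adaptability}
\label{sec:lower}

For $\epsilon\ge G$ we have $\kappa\le2$, and the factor $K^{C\sqrt\kappa}$ is a fixed power of $2\Lambda$. As $\epsilon$ decreases, the power grows like $\sqrt{G/\epsilon}$. The next result shows that this growth is a property of the algorithms.

\begin{thm}
\label{thm:lower}
There are universal constants $\kappa_0,c>0$ with the following property. Consider Delayed Adam or AvaGrad with $\beta_1=0$, any fixed $\beta_2\in[0,1)$, and $\kappa=1+G/\epsilon\ge\kappa_0$. For every even $T\ge T_0(\kappa,\Lambda,\beta_2)$ and every constant learning rate $\gamma>0$, there is a $(G,M,D)$-problem on which
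\[
\E\,\Delta(\bar w)\ \ge\ \frac{GD}{\sqrt T}\cdot
\begin{cases}
\Lambda^{c\sqrt\kappa}&\text{if }\Lambda\ge\kappa^2,\\
\exp(c\,\kappa^{1/4})&\text{for every }\Lambda\ge1 .
\end{cases}
\]
Its data distribution has at most two points, and its dimension is $O(\sqrt\kappa\log K)$.
\end{thm}

\begin{proof}[Proof outline]
Appendix~\ref{app:lower} has the complete proof. The risk is a smoothed maximum of linear functions, which become active one after another. The $j$-th function has a large gradient in a direction $y_j$, and also has noise in that direction. The method therefore lowers the learning rate of $y_j$ and follows a much smaller, noise-free gradient that increases $y_{j+1}$. This activates the next function.

When $\Lambda\ge\kappa^2$, each stage multiplies the distance to $w^\star$ by a constant, but lowers the risk only by a fraction $O(1/\sqrt\kappa)$. There is room for $\Omega(\sqrt\kappa\log\Lambda)$ stages. Afterwards, a small learning rate cannot bring the iterate back in time. A large one is too noisy on a second problem.
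\end{proof}

For $\kappa\ge\kappa_0$ and $\Lambda\ge\kappa^2$ we have $K\le\Lambda^2$, so the two bounds match up to the constant in the exponent. For both algorithms without momentum, and all large even $T$,
\[
\Lambda^{c\sqrt\kappa}\ \le\ \frac{\sqrt T}{GD}\,\inf_{\gamma}\ \sup_{(G,M,D)\text{-problems}}\E\,\Delta(\bar w)\ \le\ \sqrt{N_2}\,\Lambda^{C\sqrt\kappa}.
\]
For SGD the middle quantity is $\Theta(1)$. Hence neither tuning a constant learning rate nor normalizing as in AvaGrad makes up for a small $\epsilon$ in the worst case.

\section{Weight Decay: A Polynomial Price}
\label{sec:decay}

The exponential factor enters Theorems~\ref{thm:upper} and~\ref{thm:adam} only through the initial value of the potential. It is therefore enough to make the method slowly forget its early trajectory. Decoupled weight decay does this. It replaces the last step of \eqref{eq:method} or \eqref{eq:adam} by
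\begin{equation}
w_{t+1}=(1-\gamma\lambda)w_t-\gamma h_t ,
\label{eq:decay}
\end{equation}
which turns Adam into AdamW and AvaGrad into AvaGradW.

\begin{thm}
\label{thm:decay}
With update \eqref{eq:decay}, Theorems~\ref{thm:upper} and~\ref{thm:adam} hold with $K^{C}$ in place of $K^{C\sqrt\kappa}$, for a choice of $\gamma$ and $\lambda$ that depends only on $G,M,D,\kappa,\beta_1,\beta_2,T$ and has $\gamma\lambda=O(\sqrt\kappa\log K/T)$.
\end{thm}

\begin{proof}
See Appendix~\ref{app:decay}.
\end{proof}

For example, fix $\beta_2$, take $\Lambda=\kappa^2$ with $\kappa$ large, and let $T$ be large. Momentum-free AvaGrad loses a factor $\kappa^{\Theta(\sqrt\kappa)}$ to SGD, while AvaGradW loses at most $\kappa^{O(1)}$. This benefit is specific to adaptive methods, since SGD is already optimal up to a constant without weight decay.

\section{Conclusion}
\label{sec:conclusion}

On convex, smooth and Lipschitz losses, adaptive methods need neither long-term memory nor monotone learning rates to reach the optimal excess risk in one pass. What $\epsilon$ controls is the constant. It can be exponential in $\sqrt{G/\epsilon}$, and it becomes polynomial when $\epsilon\ge G$ or when weight decay is added. This agrees qualitatively with the large values of $\epsilon$ that \citet{avagrad} found best for image classification.

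These are worst-case statements with unoptimized constants. They do not show that adaptive methods improve on SGD, and they do not predict behavior at a particular default value of $\epsilon$. For $\Lambda=1$, we only locate the logarithm of the price between orders $\kappa^{1/4}$ and $\sqrt\kappa\log\kappa$. Closing this gap, and extending the lower bound to momentum and to learning rate schedules, are left open.

\newpage
\part*{Appendix}
\appendix

Throughout, we rescale $w$ by $D$ and the losses by $GD$. Then $G=D=1$ and $M=\Lambda$, and for the named algorithms $\epsilon=1/(\kappa-1)$. We write $L=2\kappa^3$ for the constant in (P2).

\section{Proof of Theorems~\ref{thm:upper}, \ref{thm:adam} and~\ref{thm:decay}}
\label{app:upper}

\subsection{Examples of rules}
\label{app:rules}

Let $v=\sum_{k\ge1}(1-\beta_2)\beta_2^{k-1}\xi_k^2$, and let $\varrho^2$ be the sum in (P2). Each $\sqrt{v_i}$ is a weighted Euclidean norm of the $i$-th coordinates of $\xi$, so $\norm{\sqrt v-\sqrt{v'}}_\infty\le\varrho$. Hence $\eta=\epsilon/(\sqrt v+\epsilon)$ has entries in $[1/\kappa,1]$, and $\norm{\eta-\eta'}_\infty\le\kappa\varrho$. This covers Delayed Adam. The same bounds hold for ADOPT, which uses $\epsilon/\max(\sqrt v,\epsilon)$.

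AvaGrad divides $\eta$ by $\norm\eta/\sqrt d$. This number lies in $[1/\kappa,1]$ and is $1$-Lipschitz with respect to $\norm\cdot_\infty$. So (P1) holds, and the quotient changes by at most $(\kappa+\kappa^2)\norm{\eta-\eta'}_\infty\le L\varrho$.

The full-matrix rule is $\epsilon((AA^\top)^{1/2}+\epsilon I)^{-1}$, where $A$ has columns $((1-\beta_2)\beta_2^{k-1})^{1/2}\xi_k$. Its eigenvalues lie in $[1/\kappa,1]$. Property (P2) follows from the inequality $\norm{(AA^\top)^{1/2}-(A'A'^\top)^{1/2}}_F\le\sqrt2\norm{A-A'}_F$ of \citet{araki}.

\subsection{The potential}

Fix a symmetric matrix $\bar P$ with eigenvalues in $[1/\kappa,\kappa]$, and let $Q=\bar P^{-1}$. Write $x=w-w^\star$, and define
\[
a=32\kappa^3L^2\Lambda,\qquad b=4\kappa a,\qquad q=8\sqrt\kappa,\qquad \psi(\Delta)=a\Delta+(b\Delta)^q,
\]
\[
V(w)=1+\ip x{Qx}+\psi(\Delta(w))\norm x^2,\qquad H(w)=2Qx\,\nabla f(w)^\top .
\]
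We drop the argument of $\psi$ and its derivatives. We pair matrices by the trace inner product, and measure $H$ in the nuclear norm.

Call a map $Y$ on $\R^d$ \emph{tame} if $\norm{Y(w)}\le\poly V(w)$ and
\[
\norm{Y(w')-Y(w)}\le\poly V(w)\norm{w'-w}\quad\text{whenever }\norm{w'-w}\le K^{-C_0}.
\]
Here $C_0$ is a universal constant, large enough for the next two lemmas.

\begin{lem}
\label{lem:tame}
The maps $\nabla V$, $|\nabla V|$ and $H$ are tame.
\end{lem}

\begin{proof}
If $b\Delta\le1$, then $\psi\le2$. Otherwise $\norm x\ge\Delta>1/b$, so $\psi\le b^2V$. Also $1+\norm x^2\le\kappa V$, $\psi'\le2qb(1+\psi)$ and $\psi''\le q^2b^2(1+\psi)$. Therefore
\begin{equation}
(1+\psi+\psi'+\psi'')(1+\norm x^2)\le\poly V .
\label{eq:growth}
\end{equation}
Now $\nabla V=2Qx+2\psi x+\psi'\norm x^2\nabla f$, so $\norm{\nabla V}\le\poly V$. Thus $V$ changes by at most a factor $2$ within distance $K^{-C_0}$. The local Lipschitz constant of $\nabla V$ is at most $2\kappa+2\psi+4\psi'\norm x+(\psi''+\Lambda\psi')\norm x^2$. That of $H$ is at most $2\kappa(1+\Lambda\norm x)$, and $\norm H\le2\kappa\norm x$. All three quantities are at most $\poly V$ by \eqref{eq:growth}. Taking absolute values of entries preserves both bounds.
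\end{proof}

\begin{lem}
\label{lem:drift}
Let $P$ be symmetric and satisfy \textup{(P1)}, let $P^\star$ be any matrix, and let $0\le\lambda\le K^{-C_0}$. Then at every $w$,
\[
\ip{\nabla V}{P\nabla f+\lambda w}\ \ge\ \frac32\Delta+\lambda\Big(\frac V2-4\kappa\Big)+\ip H{P^\star-\bar P}-\frac{\norm{P-P^\star}^2}{8L^2\Lambda}.
\]
\end{lem}

\begin{proof}
Let $S=\norm x^2\ip{\nabla f}{P\nabla f}$, and let $p_-\le p_+$ be the extreme eigenvalues of $P$. Convexity and the Cauchy--Schwarz inequality give
\begin{equation}
\Delta\le\ip x{\nabla f}\le\norm x\norm{\nabla f}\le\sqrt{S/p_-}\le\sqrt{\kappa S},
\qquad
|\ip x{P\nabla f}|\le\sqrt{p_+S}\le\sqrt{\kappa S}.
\label{eq:cs}
\end{equation}
Since $p_+\le\kappa p_-$, multiplying the two chains gives a Kantorovich-type bound:
\begin{equation}
\Delta\,|\ip x{P\nabla f}|\le\sqrt\kappa\,S .
\label{eq:kant}
\end{equation}
We have
\[
\ip{\nabla V}{P\nabla f}=2\ip{Qx}{P\nabla f}+2\psi\ip x{P\nabla f}+\psi'S .
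\]

\emph{First term.} Split $P=\bar P+(P^\star-\bar P)+(P-P^\star)$. The first part contributes $2\ip x{\nabla f}\ge2\Delta$, and the second contributes $\ip H{P^\star-\bar P}$. By \eqref{eq:cs}, the third contributes at most, in absolute value,
\[
2\kappa\norm{P-P^\star}\sqrt{\kappa S}\le\frac{aS}4+\frac{4\kappa^3}a\norm{P-P^\star}^2\le\frac{\psi'S}4+\frac{\norm{P-P^\star}^2}{8L^2\Lambda}.
\]

\emph{Second term.} We claim that $2\psi|\ip x{P\nabla f}|\le\psi'S/2+\Delta/2$. Recall that $\psi'=a+qb(b\Delta)^{q-1}$. By \eqref{eq:kant},
\begin{equation}
2(b\Delta)^q|\ip x{P\nabla f}|\le\tfrac14\,qb(b\Delta)^{q-1}S .
\label{eq:power}
\end{equation}
If $b\Delta>1$, then $\psi\le2(b\Delta)^q$ and the claim follows. If $b\Delta\le1$, then by \eqref{eq:cs}
\[
2a\Delta|\ip x{P\nabla f}|\le2a\Delta\sqrt{\kappa S}\le\frac{aS}2+2a\kappa\Delta^2\le\frac{aS}2+\frac\Delta2 ,
\]
and we add this to \eqref{eq:power}. Altogether,
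\begin{equation}
\ip{\nabla V}{P\nabla f}\ge\frac32\Delta+\frac{\psi'S}4+\ip H{P^\star-\bar P}-\frac{\norm{P-P^\star}^2}{8L^2\Lambda}.
\label{eq:nodecay}
\end{equation}

\emph{Weight decay.} Since $w=x+w^\star$, $\norm{w^\star}\le1$ and $\ip x{\nabla f}\ge0$,
\[
\ip{\nabla V}w\ge\big(\ip x{Qx}-\kappa\big)+\psi\big(\norm x^2-1\big)-\psi'\norm x^2\norm{\nabla f}
=V-1-\kappa-\psi-\psi'\norm x^2\norm{\nabla f}.
\]
We have $\psi\le2+\kappa b\psi'S$. Indeed, if $b\Delta>1$, then $S\ge\Delta^2/\kappa\ge\Delta/(\kappa b)$, and $\psi\le\Delta\psi'$. Moreover,
\[
\lambda\psi'\norm x^2\norm{\nabla f}\le\lambda\psi'\norm x\sqrt{\kappa S}\le\psi'S/8+2\lambda^2\kappa\psi'\norm x^2 .
\]
For $C_0$ large, $\lambda\kappa b\le1/8$, and $2\lambda\kappa\psi'\norm x^2\le V/2$ by \eqref{eq:growth}. Hence $\lambda\ip{\nabla V}w\ge\lambda(V/2-4\kappa)-\psi'S/4$. Adding \eqref{eq:nodecay} proves the lemma.
\end{proof}

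\subsection{The case of delayed methods}
\label{app:delayed}

We analyze update \eqref{eq:decay}, which includes $\lambda=0$. Set
\[
B=K^{C_1}(N_1+N_2),\qquad\gamma=(BT)^{-1/2},
\]
where $C_1$ is a large universal constant. We may assume $T\ge K^{C_2}B$ for any prescribed universal $C_2\ge0$. For smaller $T$, the bounds to be proved exceed $2$ once $C$ is large, and a tiny learning rate with $\lambda=0$ keeps $\Delta(w_t)\le\norm{w_t-w^\star}\le2$. In particular $\gamma B\le1$. We also assume
\begin{equation}
\lambda\le K^{-C_0},\qquad\gamma\lambda\le1/N_2 .
\label{eq:lambda}
\end{equation}
Since $\norm{h_t}\le\kappa$, induction gives $\lambda\norm{w_t}\le\kappa$. So every step has length at most $2\kappa\gamma\le K^{-C_0}$. A subscript $t$ on $V$, $\nabla V$, $H$ or $\Delta$ means evaluation at $w_t$.

\paragraph{The preconditioner at the minimizer.}
Extend the samples to an i.i.d.\ sequence $(s_t)_{t\in\mathbb Z}$, with natural filtration $(\mathcal F_t)$. Define
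\[
g_t^\star=\nabla f_{s_t}(w^\star),\qquad P_t^\star=\Pi(g^\star_{t-1},g^\star_{t-2},\dots),\qquad\bar P=\E P_t^\star .
\]
A convex and $\Lambda$-smooth function satisfies
\[
\norm{\nabla f_s(w)-\nabla f_s(w^\star)}^2\le2\Lambda\big(f_s(w)-f_s(w^\star)-\ip{\nabla f_s(w^\star)}{w-w^\star}\big).
\]
Taking expectations gives $\E\norm{g_t-g_t^\star}^2\le2\Lambda\E\Delta_t$ for $t\ge1$. Let $u_t=\sum_{k\ge0}(1-\beta_2)\beta_2^k\,\E\norm{g_{t-k}-g^\star_{t-k}}^2$. Then $u_0\le1$, and by (P2),
\begin{equation}
\E\norm{P_t-P_t^\star}^2\le L^2u_{t-1},\qquad N_2(u_t-u_{t-1})\le2\Lambda\E\Delta_t-u_{t-1}.
\label{eq:lag}
\end{equation}

Resampling all $s_j$ with $j<t$ changes $P^\star_{t+k}$ by at most $2L\beta_2^{k/2}$. So the series
\[
U_t=\sum_{k\ge0}\E\big[P^\star_{t+k}-\bar P\mid\mathcal F_{t-1}\big]
\]
converges, $\norm{U_t}\le4LN_2$, and $P^\star_t-\bar P=U_t-\E[U_{t+1}\mid\mathcal F_{t-1}]$. Since $w_t$ is $\mathcal F_{t-1}$-measurable,
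\begin{equation}
\E\ip{H_t}{P_t^\star-\bar P}=-\E\ip{H_t}{U_{t+1}-U_t}.
\label{eq:poisson}
\end{equation}

\paragraph{One step.}
With $\nu=N_1-1$, the momentum recursion reads $h_t=P_tg_t-\nu(h_t-h_{t-1})$. By Lemma~\ref{lem:tame},
\[
V_{t+1}\le V_t-\gamma\ip{\nabla V_t}{P_tg_t+\lambda w_t}+\gamma\nu\ip{\nabla V_t}{h_t-h_{t-1}}+\poly\gamma^2V_t .
\]
Because of the delay, $\E[P_tg_t\mid\mathcal F_{t-1}]=P_t\nabla f(w_t)$. Lemma~\ref{lem:drift}, \eqref{eq:lag} and \eqref{eq:poisson} now give
\begin{equation}
\E V_{t+1}\le\Big(1+\poly\gamma^2-\frac{\gamma\lambda}2\Big)\E V_t-\frac{3\gamma}2\E\Delta_t+\frac{\gamma u_{t-1}}{8\Lambda}+4\kappa\gamma\lambda+\gamma\,\E Z_t,
\label{eq:onestep}
\end{equation}
where $Z_t=\ip{H_t}{U_{t+1}-U_t}+\nu\ip{\nabla V_t}{h_t-h_{t-1}}$.

The term $Z_t$ almost telescopes. Put $c_t=\ip{H_t}{U_t}+\nu\ip{\nabla V_t}{h_{t-1}}$. Then
\[
Z_t=c_{t+1}-c_t-\ip{H_{t+1}-H_t}{U_{t+1}}-\nu\ip{\nabla V_{t+1}-\nabla V_t}{h_t}.
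\]
By tameness,
\[
Z_t\le c_{t+1}-c_t+\poly(N_1+N_2)\gamma V_t,\qquad|c_t|\le\poly(N_1+N_2)V_t .
\]
Choose $C_1$ so large that $\gamma|c_t|\le V_t/2$, and that all multiples of $\gamma^2V_t$ add up to at most $\gamma^2BV_t/2=V_t/(2T)$. Then $W_t=V_t-\gamma c_t$ lies between $V_t/2$ and $2V_t$, and \eqref{eq:onestep} becomes
\[
\E W_{t+1}\le\Big(1+\frac1T-\frac{\gamma\lambda}4\Big)\E W_t-\frac{3\gamma}2\E\Delta_t+\frac{\gamma u_{t-1}}{8\Lambda}+4\kappa\gamma\lambda .
\]
Finally let $\Phi_t=\E W_t+\gamma N_2u_{t-1}/(4\Lambda)\ge0$. By \eqref{eq:lag},
\[
\frac{\gamma N_2u_t}{4\Lambda}+\frac{\gamma u_{t-1}}{8\Lambda}\le\Big(1-\frac1{2N_2}\Big)\frac{\gamma N_2u_{t-1}}{4\Lambda}+\frac\gamma2\E\Delta_t .
\]
Adding the last two displays and using \eqref{eq:lambda}, we obtain
\begin{equation}
\Phi_{t+1}\le\Big(1+\frac1T-\frac{\gamma\lambda}4\Big)\Phi_t-\gamma\,\E\Delta_t+\gamma(4\kappa\lambda+\zeta),
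\label{eq:master}
\end{equation}
with $\zeta=0$. The term $\zeta$ will be needed for Adam. Since $\Delta_1\le1$ and $\gamma N_2\le1$,
\[
\Phi_1\le\bar\Phi:=2(1+\kappa+a+b^q)+1\le K^{C\sqrt\kappa}.
\]

\paragraph{Summation.}
Take $\lambda=0$. Then \eqref{eq:master} gives $\Phi_t\le e(\bar\Phi+\gamma\zeta T)$ for $t\le T+1$. Summing \eqref{eq:master} over $t$ yields $\gamma\sum_{t\le T}\E\Delta_t\le(1+e)(\bar\Phi+\gamma\zeta T)$. Hence
\begin{equation}
\risk\le8\big(\bar\Phi\sqrt{B/T}+\zeta\big),
\label{eq:final}
\end{equation}
which proves Theorem~\ref{thm:upper}. \qed

\subsection{The case of Adam}
\label{app:adam}

Now $N_2=\sqrt T$. Take $B=K^{C_1}N_1^2$ and $\gamma=(BT)^{-1/2}$, so that again $\gamma N_2\le1$. As before, assume $T\ge K^{C_2}B$ and \eqref{eq:lambda}. We derive \eqref{eq:master} with $\zeta=C\log T/\sqrt T$. Let $P_t=\diag(\eta_t)$ be the \emph{delayed} preconditioner, and put
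\[
v_t^\star=\sum_{k\ge0}(1-\beta_2)\beta_2^k(g^\star_{t-k})^2,\qquad\bar v=\E v_t^\star,\qquad\bar P=\diag\big(\epsilon/(\sqrt{\bar v}+\epsilon)\big).
\]

\paragraph{Fluctuations.}
We first show that, in any dimension,
\begin{equation}
\E\big\lVert\sqrt{v_t^\star}-\sqrt{\bar v}\big\rVert_\infty^2\le C\log(2N_2)/N_2 .
\label{eq:max}
\end{equation}
If $Y$ is a sum of independent $[0,1]$-valued variables, the Chernoff bounds give $\Pr(|\sqrt Y-\sqrt{\E Y}|\ge r)\le2e^{-r^2/2}$. Since $\norm{g_t^\star}\le1$, this applies to $Y_I=N_2\sum_{i\in I}v^\star_{t,i}$ for every set $I$ of coordinates. Also $\sum_i\E Y_{\{i\}}\le N_2$.

At most $N_2$ coordinates have $\E Y_{\{i\}}\ge1$. Partition the others into at most $N_2+1$ sets $I$ with $\E Y_I\le2$. For $i$ in such a set, $|\sqrt{Y_{\{i\}}}-\sqrt{\E Y_{\{i\}}}|\le|\sqrt{Y_I}-\sqrt{\E Y_I}|+3$. A union bound over at most $2N_2+1$ variables proves \eqref{eq:max}.

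By Appendix~\ref{app:rules} and $2\kappa^2\le L^2$, it follows that $\E\norm{P_t-\bar P}^2\le L^2(u_{t-1}+\zeta)$. We apply Lemma~\ref{lem:drift} with $P^\star=\bar P$. The term with $H$ disappears, at an additional cost of at most $\gamma\zeta$ in \eqref{eq:onestep}.

\paragraph{Bias.}
From $h_t=P_{t+1}m_t$ and $m_t=g_t-\nu(m_t-m_{t-1})$ we get
\[
h_t=P_tg_t-\nu(h_t-h_{t-1})+e_t,\qquad e_t=(P_{t+1}-P_t)(g_t+\nu m_{t-1}).
\]
Entry by entry, $\sqrt{v_{t-1}}-\sqrt{v_t}\le\sqrt{v_{t-1}}/N_2$, and therefore
\[
|e_t|\le\kappa N_1|\sqrt{v_t}-\sqrt{v_{t-1}}|\le\kappa N_1\big(\sqrt{v_t}-\sqrt{v_{t-1}}+2\sqrt{v_{t-1}}/N_2\big).
\]
Since $\norm{\sqrt{v_{t-1}}}\le1$, the last summand adds at most $\poly N_1\gamma V_t/N_2\le V_t/(4T)$ to the one-step bound. The other summands join $Z_t$, which is now
\[
Z_t=\nu\ip{\nabla V_t}{h_t-h_{t-1}}+\kappa N_1\ip{|\nabla V_t|}{\sqrt{v_t}-\sqrt{v_{t-1}}}.
\]
Put $c_t=\nu\ip{\nabla V_t}{h_{t-1}}+\kappa N_1\ip{|\nabla V_t|}{\sqrt{v_{t-1}}}$. Tameness gives $Z_t\le c_{t+1}-c_t+\poly N_1\gamma V_t$ and $|c_t|\le\poly N_1V_t$. For $C_1$ large, $\gamma|c_t|\le V_t/2$ and the errors proportional to $V_t$ again total at most $V_t/(2T)$. With $W_t$ and $\Phi_t$ defined as before, \eqref{eq:master} follows. Then \eqref{eq:final} proves Theorem~\ref{thm:adam}. \qed

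\subsection{The case with weight decay}
\label{app:decay}

In either of the two cases above, let $\rho=\log\bar\Phi=O(\sqrt\kappa\log K)$ and choose $\gamma\lambda=4(1+2\rho)/T$. Then $\lambda=4(1+2\rho)\sqrt{B/T}$. For $T\ge K^{C_2}B$ with $C_2$ large, \eqref{eq:lambda} holds and $2\rho\le T$.

The coefficient of $\Phi_t$ in \eqref{eq:master} is now $1-2\rho/T$. Over the first half of the run,
\[
\Phi_{T/2+1}\le e^{-\rho}\bar\Phi+\tfrac T2\gamma(4\kappa\lambda+\zeta)=1+\tfrac T2\gamma(4\kappa\lambda+\zeta).
\]
Summing \eqref{eq:master} over the second half gives $\gamma\sum_{t>T/2}\E\Delta_t\le1+T\gamma(4\kappa\lambda+\zeta)$. Hence
\[
\risk\le2\big(1+16\kappa(1+2\rho)\big)\sqrt{B/T}+2\zeta ,
\]
which proves Theorem~\ref{thm:decay}. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

Both algorithms are translation invariant, so we may start at any point within distance $1$ of a minimizer. In each problem below we double the dimension, by adding coordinates on which no loss depends. Then $\norm{\eta_t}/\sqrt d\in[1/\sqrt2,1]$, and for both algorithms
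\begin{equation}
P_t=\omega_t\diag(\eta_t),\qquad1\le\omega_t\le\sqrt2 .
\label{eq:pad}
\end{equation}
Let $\hub(r)=r^2/2$ for $|r|\le1$, and $\hub(r)=|r|-1/2$ otherwise.

\subsection{The problem}

If $\Lambda\ge\kappa^2$, take $\sigma=1/4$. For the bound that holds for all $\Lambda\ge1$, take $\sigma=\sqrt\epsilon/10$. Set
\[
\delta=\sqrt{\frac{8\epsilon}\sigma},\qquad\mu=\frac{8\sigma^2}\Lambda,\qquad r_j=8^{j-1}\frac\delta\epsilon,\qquad n=\Big\lfloor\frac1{1000\,\delta}\log\frac\epsilon{4\mu}\Big\rfloor .
\]
For $\kappa_0$ large, $\sigma\le1/4$, $\delta\le10^{-4}$ and $1/r_1=\sigma\delta/8\le\sigma/2$. In the first case $\epsilon/(4\mu)=\Lambda\epsilon/2\ge\sqrt\Lambda/2$, so $n=\Theta(\sqrt\kappa\log\Lambda)$. In the second case $\epsilon/(4\mu)=100\Lambda/32$, so $n=\Theta(\kappa^{1/4}\log(2\Lambda))$.

The coordinates are $X$ and the pairs $w_j^+,w_j^-$ for $1\le j\le n+1$. Put
\[
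y_j=\frac{w_j^++w_j^-}{\sqrt2},\qquad z_j=\frac{w_j^+-w_j^-}{\sqrt2},\qquad
\ell_j(w)=\frac{y_j-\delta y_{j+1}-\delta X}{r_j}\quad(j\le n).
\]
For $u\in\R^n$, define the smoothed maximum
\[
\phi(u)=\max\Big\{\ip\pi u-\frac\mu2\norm\pi^2:\ \pi\ge0,\ \sum\nolimits_j\pi_j\le1\Big\}.
\]
It is convex, non-negative and $(1/\mu)$-smooth, and $\phi(0)=0$. Its gradient is the maximizer $\pi$. This has the form $\pi_j=(u_j-\vartheta)_+/\mu$ for some $\vartheta\ge0$, with $\sum_j\pi_j=1$ if $\vartheta>0$. Since $\pi_j\le1$, we have $\vartheta\ge\max u-\mu$. So whenever $\max u>\mu$,
\begin{equation}
\sum\nolimits_j\pi_j=1,\qquad\pi_j=0\ \text{ if }u_j\le\max u-\mu,\qquad\max u-\frac\mu2\le\phi(u)\le\max u .
\label{eq:softmax}
\end{equation}

For $0\le\theta\le1/2$ and a uniform sign $s$, the loss is
\begin{equation}
f_s(w)=\phi\big((\ell_j(w)+s\sigma z_j)_{j\le n}\big)+\theta\hub(X).
\label{eq:instance}
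\end{equation}
The linear map inside $\phi$ has norm at most $\sigma+2/r_1\le2\sigma$. So $f_s$ is convex, its gradient has norm at most $2\sigma+\theta\le1$, and its smoothness constant is at most $4\sigma^2/\mu+\theta\le\Lambda$. Both losses attain their minimum $0$ at the origin. We start at distance $1$ from the origin, with $y_1=1$ and with $X$, all $z_j$ and all other $y_j$ equal to zero.

\subsection{The mean flow}

Set $\theta=0$ in this subsection. Let
\[
P(w)=\E\,\Pi\big(\nabla f_{s_1}(w),\nabla f_{s_2}(w),\dots\big),\qquad F(w)=P(w)\nabla f(w).
\]
The field $F$ is bounded and Lipschitz. Let $w(\tau)$ solve $\dot w=-F(w)$ from the starting point. Along this flow $f$ does not increase.

\begin{lem}
\label{lem:flow}
There is a finite time $\tau_n$ with $X(\tau_n)\ge7^{n-2}$.
\end{lem}

\begin{proof}
Exchanging $w_j^+$ with $w_j^-$ for all $j$ exchanges the two losses. By uniqueness, the flow stays in the subspace $z=0$. There, both coordinates of pair $j$ have the same mean learning rate $p_j$, and both losses have the same weights $\pi=\nabla\phi(\ell)$. With $\pi_0=\pi_{n+1}=0$, put
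\[
\partial_j=\frac{\pi_j}{r_j}-\frac{\delta\pi_{j-1}}{r_{j-1}}.
\]
The sample gradients in coordinates $w_j^\pm$ are $(\partial_j\pm s\sigma\pi_j)/\sqrt2$. Writing $p_X$ for the mean learning rate of $X$, the flow is
\[
\dot y_j=-p_j\partial_j,\qquad\dot X=p_X\,\delta\sum\nolimits_j\pi_j/r_j .
\]

Since $\delta/r_1=\epsilon$, the gradients in $X$ have size at most $\epsilon$. The same holds in pair $j$ when $\pi_j=0$. By \eqref{eq:pad},
\begin{equation}
p_X\in[\tfrac12,2],\qquad p_j\in[\tfrac12,2]\ \text{ if }\pi_j=0 .
\label{eq:fast}
\end{equation}
If $\partial_j>0$, then $\partial_j\le\pi_j/r_j\le\sigma\pi_j/2$. All sample gradients in pair $j$ then have size at least $\sigma\pi_j/(2\sqrt2)$, so $p_j\le4\epsilon/(\sigma\pi_j)$. Hence at all times
\begin{equation}
\dot y_j\ge-\frac{4\epsilon}{\sigma r_j}=-\frac{\delta^2}{2r_j}.
\label{eq:slow}
\end{equation}

We construct times $0=\tau_1<\dots<\tau_n$ such that, with $m_j=\ell_j(w(\tau_j))$, the following hold at time $\tau_j$:
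\begin{enumerate}[label=(\roman*),leftmargin=0.4in]
\item $y_k=0$ for $k>j$, and $0\le X\le100\,r_jm_j$;
\item $\ell_{j-1}\le\ell_j+\mu$, and $\ell_k\le\ell_j-2\mu$ for $k\le j-2$;
\item $m_j\ge e^{-1000\delta(j-1)}/r_1$.
\end{enumerate}
Conditions on indices below $1$ are void, so all three hold for $j=1$. Suppose they hold for some $j<n$. By (iii) and the choice of $n$, we have $\mu\le\delta m_j/4$. Measure progress by
\[
\xi=\frac{X-X(\tau_j)}{r_jm_j}.
\]
Follow the flow from $\tau_j$ for as long as
\begin{equation}
\xi<100,\qquad\ell_j>\mu,\qquad\ell_k<\ell_j-\mu\ \text{ for all }k\notin\{j-1,j\}.
\label{eq:stage}
\end{equation}
These conditions hold at $\tau_j$. While they hold, \eqref{eq:softmax} gives $\pi_{j-1}+\pi_j=1$. So only $X,y_{j-1},y_j,y_{j+1}$ move, and \eqref{eq:fast} and \eqref{eq:slow} give
\[
\dot X\ge\frac\delta{2r_j},\qquad-8\delta\dot X\le\dot y_{j-1}\le0,\qquad\dot y_j\ge-\delta\dot X,\qquad0\le\dot y_{j+1}\le4\dot X .
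\]
Moreover $\dot y_{j+1}\ge\dot X/4$ whenever $\pi_{j-1}=0$. By the bound on $\dot X$, \eqref{eq:stage} first fails at a finite time $\tau_{j+1}$. Up to that time,
\[
\dot\ell_j\ge-\frac{6\delta\dot X}{r_j},\qquad\dot\ell_k\le-\frac{(1-8\delta)\delta\dot X}{r_k}\le-\frac{7\delta\dot X}{r_j}\quad(k<j).
\]
Integrating, we get the following on $[\tau_j,\tau_{j+1}]$.
\begin{itemize}[leftmargin=0.2in]
\item $\ell_j\ge(1-6\delta\xi)m_j\ge0.9\,m_j$.
\item For $k<j$, the difference $\ell_k-\ell_j$ has fallen by at least $\delta m_j\xi\ge4\mu\xi$. Once $\xi\ge1$, we have $\ell_k\le\ell_j-3\mu$ for all $k<j$, and so $\pi_{j-1}=0$.
\item $\ell_k\le0$ for $k\ge j+2$.
\item $(\xi-1)/4\le y_{j+1}/(r_jm_j)\le4\xi$ and $X\le200\,r_jm_j$. Hence
\[
\Big(\frac{\xi-1}{32}-25\delta\Big)m_j\le\ell_{j+1}\le\frac\xi2\,m_j .
\]
\end{itemize}
Since $f$ does not increase, (i), (ii) and \eqref{eq:softmax} give $\max_k\ell_k\le m_j+3\mu/2\le2m_j$. At $\xi=100$ we would have $\ell_{j+1}>3m_j$, so that value is not reached. The only condition in \eqref{eq:stage} that can fail is therefore the one for $k=j+1$. At $\tau_{j+1}$ we have $\ell_{j+1}=\ell_j-\mu>m_j/2$, which forces $\xi>1$.

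This gives (ii) for $j+1$. Also $m_{j+1}\ge(1-601\delta)m_j\ge e^{-1000\delta}m_j$, which gives (iii). Finally $X\le200\,r_jm_j\le100\,r_{j+1}m_{j+1}$, which gives (i). The induction is complete, and
\[
X(\tau_n)\ge r_{n-1}m_{n-1}\ge(8e^{-1000\delta})^{n-2}\ge7^{n-2}. \qedhere
\]
\end{proof}

\subsection{From the flow to the algorithm}

\begin{lem}
\label{lem:track}
On problem \eqref{eq:instance}, $\E\norm{w_{\lceil\tau_n/\gamma\rceil}-w(\tau_n)}\to0$ as $(\gamma,\theta)\to(0,0)$.
\end{lem}

\begin{proof}
Constants in this proof may depend on $\kappa,\Lambda,\beta_2$. Split time into blocks of $J=\lceil\gamma^{-1/2}\rceil$ steps, and consider a block that starts at step $t$. Let $\hat g_k$ be the gradient at $w_t$ of the loss with $\theta=0$, using the sample $s_k$ for $k\ge t$ and new independent samples for $k<t$. Put $\hat P_k=\Pi(\hat g_{k-1},\hat g_{k-2},\dots)$.

Within the block, $\norm{g_k-\hat g_k}=O(\gamma J+\theta)$. By (P2),
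\[
\norm{P_kg_k-\hat P_k\hat g_k}=O\big(\gamma J+\theta+\beta_2^{(k-t)/2}\big).
\]
Given $w_t$, the vectors $\hat P_k\hat g_k$ are bounded and have mean $F(w_t)$. For $k'<k$, resampling all samples up to time $k'$ changes $\hat P_k\hat g_k$ by $O(\beta_2^{(k-k'-1)/2})$. So their covariances decay geometrically, and their average over the block has variance $O(1/J)$. Therefore
\[
w_{t+J}=w_t-\gamma J\big(F(w_t)+e\big),\qquad\E\norm e=O(\gamma J+\theta+J^{-1/2}).
\]
This is a perturbed Euler scheme with step $\gamma J$ for a bounded Lipschitz field. By the discrete Gr\"onwall inequality, its expected error at time $\tau_n$ is $O(\gamma^{1/4}+\theta)$.
\end{proof}

Let $R=X(\tau_n)$. We treat three ranges of $\gamma$, with $T$ large in terms of $\kappa,\Lambda,\beta_2$.

\paragraph{Small learning rates: $\gamma<4\tau_n/T$.}
Use the noise-free scalar loss $\theta\hub(w)$ with $\theta=\min\{1,1/(16\tau_n)\}$, starting at $w=1$. The iterate moves by at most $2\gamma\theta T\le1/2$. So $\Delta(\bar w)\ge\theta/8$, which exceeds $R/\sqrt T$ for large $T$.

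\paragraph{Intermediate learning rates: $4\tau_n/T\le\gamma<R/\sqrt T$.}
Use \eqref{eq:instance} with $\theta=1/(8\sqrt T)$. By Lemma~\ref{lem:track}, with probability at least $1/2$ the iterate at step $\lceil\tau_n/\gamma\rceil\le T/2$ has $X\ge3R/4$. At every point and for both samples, $\partial f_s/\partial X\le\theta$. So $X$ decreases by at most $2\gamma\theta T\le R/4$ during the rest of the run. On this event, the $X$-coordinate of $\bar w$ is at least $R/2$, and $\Delta(\bar w)\ge\theta\hub(R/2)\ge\theta R/4$. Hence $\E\Delta(\bar w)\ge R/(64\sqrt T)$.

\paragraph{Large learning rates: $\gamma\ge R/\sqrt T$.}
Use the scalar loss $f_s(w)=\theta\hub(w)+sw/2$ with a uniform sign $s$, starting at the minimizer $0$ of $f$. Then
\[
\bar w=-\gamma\sum_{k\le T}\chi_kP_k\Big(\frac{s_k}2+\theta\hub'(w_k)\Big),
\]
where the weights $\chi_k\in[0,1]$ are deterministic, $\chi_k=1$ for $k\le T/2$, and $P_k\in[1/\kappa,2]$ is determined before $s_k$ is drawn. The martingale sum $Y=\sum_k\chi_kP_ks_k/2$ has $\E Y^2\ge T/(8\kappa^2)$. Its increments are at most $1$ in size, so $\E Y^4\le CT^2$ by Azuma's inequality. By H\"older's inequality,
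\[
\E|Y|\ge(\E Y^2)^{3/2}/(\E Y^4)^{1/2}\ge c_1\sqrt T/\kappa^3
\]
for a universal $c_1\in(0,1]$. Choose $\theta=c_1/(4\kappa^3\sqrt T)$. Then $\E|\bar w|\ge\gamma(\E|Y|-2\theta T)\ge c_1R/(2\kappa^3)$, which is at least $1$ for $\kappa_0$ large. Hence
\[
\E\Delta(\bar w)\ge\theta\big(\E|\bar w|-\tfrac12\big)\ge\frac{c_1^2R}{16\kappa^6\sqrt T}.
\]

In every range, $\E\Delta(\bar w)\ge c\,7^{n}/(\kappa^6\sqrt T)$. For $\kappa_0$ large, $c\,7^n/\kappa^6\ge2^n$. The estimates of $n$ for the two choices of $\sigma$ give the two bounds of the theorem, and each problem has dimension $O(n)$. \qed

\end{document}
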